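# Strong Consistency of Context-Tree Weighting Estimators of Erasure Entropy for Finite-Alphabet Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yu and Verdú showed that, for stationary ergodic sources on a finite alphabet, the limit superior of their one-pass symmetric extended context-tree weighting (CTW) estimator is at most the erasure entropy rate. We prove, under the same assumptions, that the estimator converges to the erasure entropy rate almost surely. The same holds for the two-pass estimator and for the asymmetric versions of both, with no depth limit or with a limit that tends to infinity at any speed. The proof converts a mixture over bidirectional context trees into a code for sparse erasures. It also gives a lower bound for plug-in estimates that is uniform over all trees with a sublinear number of occupied leaves.

**Index Terms**—Bidirectional context tree, context-tree weighting, erasure entropy, pointwise converse, pseudo-likelihood, strong consistency.

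## I. INTRODUCTION

Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ be a stationary process on a finite alphabet $\mathcal A$ of size $k\ge2$. Its erasure entropy rate, introduced by Verdú and Weissman [1], is

$$H^-\triangleq H(X_0\mid X_{-\infty}^{-1},X_1^\infty).\tag{1}$$

It is the decreasing limit of the finite-order quantities

$$H_\ell^-\triangleq H(X_0\mid X_{-\ell}^{-1},X_1^\ell).\tag{2}$$

When symbols are erased independently with probability $p$, the information rate needed to restore them is at least $pH^-$, and equals $pH^-+o(p)$ as $p\to0$ [1]. Connections with Gibbs measures are described in [2].

Yu and Verdú [3] estimate $H^-$ by running the context-tree weighting (CTW) algorithms [4]–[6] on two-sided contexts. Write $L_{1,n}/n$ for their one-pass symmetric estimator with unbounded depth. Their Theorem 1 states that, for ergodic $\mathbf X$,

$$\limsup_{n\to\infty}\frac1nL_{1,n}\le H^-\quad\text{a.s.}\tag{3}$$

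They also show that the symmetric estimators of fixed depth $\ell$ converge to $H_\ell^-$, which in general exceeds $H^-$. They give no lower bound matching (3) and no theorem for the two-pass estimator of unbounded depth. Consistency of their asymmetric estimators is left open even at fixed depth [3, Sec. V-C]. We know of no later work that settles these questions.

For ordinary entropy, the lower bound is immediate: the CTW probabilities sum to one over all sequences, so the pointwise source coding converse [7], [8] applies. A two-sided weighted probability is instead a mixture of pseudo-likelihoods. Each symbol appears in the contexts of its neighbors, and the Kraft inequality is lost. Indeed, a mixture of two-sided models with logarithmic memory can assign rate zero to fair coin tosses (Proposition 1).

The usual remedy is to pass to sparse sublattices, as in Besag's coding method [9] and in the work of Csiszár and Talata on Markov random fields [10]. Applied directly, it charges the description of the model once for every sublattice. That is too expensive here, because CTW mixes over trees whose size is proportional to $n$.

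For every stationary ergodic source on a finite alphabet, we prove the following.

- The limit in (3) exists and equals $H^-$. The lower bound holds for every data-independent weighting rule, symmetric or not.
- The two-pass estimators with the weights of [3] and unbounded depth also converge to $H^-$. Their fitted conditional distributions approach the true two-sided ones on average over the sample.
- The asymmetric estimators of fixed depth $\ell$ converge to $H_\ell^-$.

The main idea is that positions sharing a long context are usually far apart. Erasing one of them therefore leaves the contexts of the others intact. Each deep subtree then yields a legitimate code for sparse erasures, at a proportional share of its total code length. Only the top of the tree has to be described separately.

Sections II and III define the estimators, and Section IV states the results. Section V develops the converse for sparse erasures, from which Section VI derives the theorems. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_J=(x_i)_{i\in J}$.

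## II. SYMMETRIC AND ASYMMETRIC BIDIRECTIONAL CTW

### A. Bidirectional Context Trees

Given $x_1^n$, set $x_j=\#$ for $j\notin[n]$, where $\#$ is a new symbol. At bounded depth one may instead use the source symbols outside $[n]$, as in [3]. The proofs apply to either convention.

The *context* of position $i$ is $(x_{-\infty}^{i-1},x_{i+1}^\infty)$. A *node* is a pair $s=(u,v)$ of finite words over $\mathcal A\cup\{\#\}$, and its *depth* is $|s|=\max\{|u|,|v|\}$. A context *matches* $s$ if its left half ends with $u$ and its right half begins with $v$. Let $I_s\subseteq[n]$ be the set of positions whose contexts match $s$.

A node $(u,v)$ admits three splits:

$$\mathrm L:\{(au,v)\}_a,\qquad \mathrm R:\{(u,vb)\}_b,\qquad \mathrm{LR}:\{(au,vb)\}_{a,b}.$$

A *tree* is obtained from a root node by either stopping or applying one split at each node reached. It may be infinite. Unless otherwise stated, the root is the pair of empty words.

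Let $J$ be a finite family of contexts that match the root of $T$. We write $\Pi_T(J)$ for the partition of $J$ in which two members share a cell if they match the same nodes of $T$. Its number of cells is $N_T(J)$. For $J=[n]$ we write $\Pi_T$ and $N_T$. If $T$ is finite, $N_T$ is its number of occupied leaves.

The cell of a partition $\Pi$ that contains $i$ is $\Pi[i]$. The complete symmetric tree of depth $\ell$ induces the partition $\Pi^{(\ell)}$ of $[n]$ by the value of $(x_{i-\ell}^{i-1},x_{i+1}^{i+\ell})$.

For a nonempty set $S$ of positions, let $\hat p_S$ be the empirical distribution of $x_S$. Define

$$\hat H(S)=-\sum_{i\in S}\log\hat p_S(x_i),\qquad P_e(S)=\int\prod_{i\in S}\theta(x_i)\,\nu(d\theta),\tag{4}$$

where $\nu$ is the Dirichlet$(\frac12,\dots,\frac12)$ law. Set $\hat H(\emptyset)=0$ and $P_e(\emptyset)=1$. The Krichevsky–Trofimov bound [11] gives a constant $c=c(k)$ such that

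$$\hat H(S)\le-\log P_e(S)\le\hat H(S)+c\log(1+|S|).$$

For a partition, let $\hat H(\Pi)=\sum_{S\in\Pi}\hat H(S)$ and $P_e(\Pi)=\prod_{S\in\Pi}P_e(S)$. By concavity, every partition of $[n]$ satisfies

$$\hat H(\Pi)\le-\log P_e(\Pi)\le\hat H(\Pi)+c|\Pi|\log\Big(1+\frac n{|\Pi|}\Big).\tag{5}$$

### B. One-Pass Estimators

A *weighting rule* assigns to each node $s$ a probability vector $w_s$ on $\{\mathrm{stop},\mathrm L,\mathrm R,\mathrm{LR}\}$. It may depend on $n$, but not on the data. Independent decisions with these laws generate a random tree, as in the branching-process description of ordinary CTW (see [12]).

Let $\mathsf E_s$ denote expectation over this tree when it is rooted at $s$. We omit the subscript at the empty root. The weighted probability $P_w^s=\mathsf E_sP_e(\Pi_T(I_s))$ satisfies the usual recursion

$$P_w^s=w_s(\mathrm{stop})P_e(I_s)+\sum_{\sigma\in\{\mathrm L,\mathrm R,\mathrm{LR}\}}w_s(\sigma)\prod_{s'\in\sigma(s)}P_w^{s'},\tag{6}$$

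with $P_w^s=k^{-|I_s|}$ when $|I_s|\le1$. Let $P_w$ be its value at the root. The one-pass estimator is $L_{1,n}/n$, where

$$L_{1,n}=-\log P_w=-\log\mathsf E\,P_e(\Pi_T).\tag{7}$$

The two rules of [3] are as follows.

- *Symmetric CTW:* stop and LR have weight $1/2$ each.
- *BCT-CTW* (the asymmetric rule): all four decisions have weight $1/4$ if $|u|=|v|$. Otherwise, stopping and extending the longer side have weight $1/2$ each.

These are the *extended* versions. The *basic* versions of depth $\ell$ stop with probability one at depth $\ell$ or more.

### C. Two-Pass Estimators

For the second pass, [3] refers to the method of [13], which freezes the completed tree and uses it to score the data. We use the following explicit form. Define the smoothed frequencies and the posterior law of the tree by

$$\tilde p_S(a)=\frac{|S|\hat p_S(a)+1/2}{|S|+k/2},\qquad \mathsf E_\pi f(T)=\frac{\mathsf E[f(T)P_e(\Pi_T)]}{P_w}.$$

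The two-pass estimator is $L_{2,n}/n$, where

$$q_{n,i}=\mathsf E_\pi\,\tilde p_{\Pi_T[i]},\qquad L_{2,n}=-\sum_{i=1}^n\log q_{n,i}(x_i).\tag{8}$$

Equivalently, each node $s$ matched by $i$ averages $\tilde p_{I_s}$ with the distributions returned by its matching children. The coefficients are proportional to the four terms of (6).

## III. OTHER ESTIMATORS

### A. Context-Tree Maximizing Estimator

Replace the sum of the four terms in (6) by their maximum, and call the resulting root value $P_m$. The maximizing estimator is $-\frac1n\log P_m$; compare [3, Sec. IV-B].

### B. Plug-In Estimators

The plug-in estimate for a tree $T$ is $\hat H(\Pi_T)/n$. The fixed-order estimator of [3] corresponds to $\Pi^{(\ell)}$. We also allow $T$ to be selected from the data, as in the pruning of bidirectional context sets [14], [15].

## IV. CONSISTENCY RESULTS

From now on, $\mathbf X$ is stationary and ergodic on the finite alphabet $\mathcal A$, and the estimators are evaluated at $x_1^n=X_1^n$. The proofs are given in Sections V and VI.

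### A. Consistency Results for Extended CTW Estimators

We use two conditions on the weighting rules.

**(A)** There is $\eta\in(0,1)$ such that $w_s(\mathrm{stop})\ge\eta$ for all $s$ and $n$.

**(B)** For each node $s=(u,v)$ with $|u|=|v|$, we have $\liminf_n w_s(\mathrm{LR})>0$.

*Theorem 1:* For any sequence of weighting rules,

$$\liminf_{n\to\infty}\frac1nL_{1,n}\ge H^-\quad\text{a.s.}\tag{9}$$

If (A) and (B) hold, then $L_{1,n}/n\to H^-$ almost surely.

Let $\mu_i(a)=P(X_i=a\mid X_j,\ j\ne i)$ denote the true two-sided conditional distribution.

*Theorem 2:* If (A) and (B) hold, then almost surely

$$\frac1nL_{2,n}\to H^-\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\|q_{n,i}-\mu_i\|_1\to0.\tag{10}$$

*Corollary 1:* Use the symmetric CTW rule or the BCT-CTW rule, either without a depth limit or with any nonrandom limit $\ell_n\to\infty$. Then the one-pass, two-pass and maximizing estimators converge to $H^-$ almost surely and in $L^r$ for every $1\le r<\infty$.

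### B. Consistency Results for Plug-In Estimators

Put $\xi(t)=t\log16+ct\log(1+1/t)$. This function is increasing and concave, and it tends to zero as $t\downarrow0$.

*Theorem 3:* With the minimum taken over all trees,

$$\liminf_{n\to\infty}\ \min_T\Big\{\frac1n\hat H(\Pi_T)+\xi\Big(\frac{N_T}n\Big)\Big\}\ge H^-\quad\text{a.s.}\tag{11}$$

*Corollary 2:* The following estimators converge to $H^-$ almost surely:

(a) $\hat H(\Pi^{(\ell_n)})/n$, for any possibly data-dependent orders such that $\ell_n\to\infty$ and $|\Pi^{(\ell_n)}|=o(n)$ almost surely;

(b) $\frac1n\min_T\{\hat H(\Pi_T)+\alpha_nN_T\}$, for any penalties such that $\alpha_n\to\infty$ and $\alpha_n=o(n)$.

### C. Consistency Result for Basic BCT-CTW Estimators

The question in [3, Sec. V-C] has an elementary answer, which does not require the limits of the weights at individual nodes.

*Theorem 4:* For fixed $\ell$, the one-pass and two-pass basic BCT-CTW estimators converge to $H_\ell^-$ almost surely and in $L^1$.

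### D. Discussion of the Assumptions

Condition (A) cannot simply be omitted from the convergence statements. The rule that always applies LR produces only singleton cells. It gives $L_{1,n}/n=\log k$ and $L_{2,n}/n=\log((k+2)/3)$ for every source.

The lower bound (9) depends on the tree structure, as the next example shows.

*Proposition 1:* Let $\mathbf X$ consist of independent fair bits, so that $H^-=\log2$. Put $m=\lceil4\log_2n\rceil$. There are nonrandom priors $W_n$ on two-sided conditional distributions $K$ of order $2m$ such that

$$-\frac1n\log\sum_KW_n(K)\prod_{i=1}^nK(X_i\mid X_{i-2m}^{i-1},X_{i+1}^{i+2m})\to0\quad\text{a.s.}$$

Our results give no rates of convergence. They concern the estimators defined above, without the binary symbol decomposition of [3, Sec. VI-B].

## V. A CONVERSE FOR SPARSE ERASURES

### A. Erasure Codes

A *subprobability* is a nonnegative function whose sum is at most one. An *erasure code* on a finite set $J$ assigns a subprobability $Q(\cdot\mid E,x_{J\setminus E})$ on $\mathcal A^E$ to each $E\subseteq J$ and each value of $x_{J\setminus E}$.

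Let $\mathcal E$ contain each member of $J$ independently with probability $p$, and let $\mathsf E_p$ average over $\mathcal E$ with the data fixed. The cost of the code on $x_J$ is

$$\Lambda_p(Q,x_J)=\mathsf E_p\big[-\log Q(x_{\mathcal E}\mid\mathcal E,x_{J\setminus\mathcal E})\big].$$

The first lemma is a pointwise version of the bound $pH^-$ of [1], with vanishing $p$. Its proof combines Barron's code-length argument [7] with Breiman's approach to the entropy theorem [16].

*Lemma 1:* Let $p_n\downarrow0$ with $np_n/\log n\to\infty$. For any nonrandom erasure codes $Q_n$ on $[n]$,

$$\liminf_{n\to\infty}\frac{\Lambda_{p_n}(Q_n,X_1^n)}{np_n}\ge H^-\quad\text{a.s.}$$

*Proof:* Let $U=(U_j)_{j\in\mathbb Z}$ be independent uniform variables on $(0,1)$, independent of $\mathbf X$. Let $Y_j^p=X_j$ if $U_j>p$, and let $Y_j^p$ be an erasure symbol otherwise. Define

$$f_{p,i}=-\log P\big(X_i\mid U,X_{-\infty}^{i-1},(Y_j^p)_{j>i}\big),$$

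where the conditional distribution is evaluated at the realized symbol. Choose versions that are shifts of one another and depend on $U$ only through $(U_j)_{j>i}$. Let $g_{p,i}$ be the average of $f_{p,i}$ over $U$.

Along $p_n$, the conditioning $\sigma$-fields for $i=0$ increase to $\sigma(U,X_j:j\ne0)$. By martingale convergence, $f_{p_n,0}\to-\log\mu_0(X_0)$ almost surely. Fubini's theorem and Fatou's lemma give

$$\liminf_n g_{p_n,0}\ge-\log\mu_0(X_0)\quad\text{a.s.}$$

For each $M$, the ergodic theorem yields

$$\liminf_n\frac1n\sum_{i=1}^ng_{p_n,i}\ge\mathbb E\inf_{m\ge M}g_{p_m,0}\quad\text{a.s.}$$

Letting $M\to\infty$ and using monotone convergence, we obtain

$$\liminf_n\frac1n\sum_{i=1}^ng_{p_n,i}\ge H^-\quad\text{a.s.}\tag{12}$$

Now write $p=p_n$, and set $\mathcal E=\{i\in[n]:U_i\le p\}$ and $\mathcal G=\sigma(U,X_{-\infty}^0,(Y_j^p)_{j\ge1})$. The chain rule, applied from left to right, gives

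$$-\log P(X_{\mathcal E}\mid\mathcal G)=\sum_{i\in\mathcal E}f_{p,i}.$$

The ratio

$$R_n=\frac{Q_n(X_{\mathcal E}\mid\mathcal E,X_{[n]\setminus\mathcal E})}{P(X_{\mathcal E}\mid\mathcal G)}$$

has conditional mean at most one given $\mathcal G$. By Markov's inequality and the Borel–Cantelli lemma, its average over $U$ is almost surely at most $n^2$ for all large $n$. Also,

$$\sum_{i\in\mathcal E}f_{p,i}\le-\log Q_n(X_{\mathcal E}\mid\mathcal E,X_{[n]\setminus\mathcal E})+\log(1+R_n).$$

Average over $U$. Since $f_{p,i}$ does not depend on $U_i$, Jensen's inequality gives, for all large $n$,

$$p\sum_{i=1}^ng_{p,i}\le\Lambda_p(Q_n,X_1^n)+\log(1+n^2).$$

Divide by $np$ and apply (12). ∎

The second lemma is a pointwise form of the chain-rule argument behind Han's inequalities [17].

*Lemma 2:* Let $1/p\ge2$ be an integer and let $Q$ be a subprobability on $\mathcal A^J$. There is an erasure code $\tilde Q$ on $J$ such that

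$$\Lambda_p(\tilde Q,x_J)\le-p\log Q(x_J)\quad\text{for all }x_J.$$

*Proof:* By adding mass, we may assume that $Q$ is a probability. Define its conditional distributions arbitrarily on null events.

Color the members of $J$ independently and uniformly with colors $1,\dots,1/p$, and choose an independent uniform color $t$. Let $\mathcal E$ be the class of color $t$, and let $\mathcal D$ be the union of the earlier classes. Then $\mathcal E$ has the required law. If $Q(x_J)>0$, the chain rule for each coloring shows that the mean of $-\log Q(x_{\mathcal E}\mid x_{\mathcal D})$ is $-p\log Q(x_J)$.

Let $\tilde Q(\cdot\mid E,x_{J\setminus E})$ be the conditional mean of $Q(\cdot\mid x_{\mathcal D})$ given $\mathcal E=E$. Jensen's inequality completes the proof. ∎

### B. Repetitions of Long Contexts

Call a position $i$ *$m$-isolated* if neither $X_{i-m}^{i-1}$ nor $X_{i+1}^{i+m}$ occurs again in $\mathbf X$ at a displacement $j$ with $0<|j|\le e^{mH^-/2}$. The following is a variant of the lower bound for recurrence times [18].

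*Lemma 3:* If $H^->0$ and $m_n\to\infty$, then almost surely all but $o(n)$ positions of $[n]$ are $m_n$-isolated.

*Proof:* Let $W_m$ be either $X_{-m}^{-1}$ or $X_1^m$, and let $\mathcal G_m$ be generated by all symbols to its left. By the chain rule and the ergodic theorem,

$$-\frac1m\log P(W_m\mid\mathcal G_m)\to H(X_0\mid X_{-\infty}^{-1})\ge H^-\quad\text{a.s.}$$

Thus $P(W_m\mid\mathcal G_m)\le e^{-3mH^-/4}$ for all large $m$.

If $W_m$ also occurs $j$ places to the left, then it is determined by $j$ and $\mathcal G_m$. This remains true when the two occurrences overlap. Hence the probability that such a repetition occurs with $j\le e^{mH^-/2}$, while $P(W_m\mid\mathcal G_m)\le e^{-3mH^-/4}$, is at most $e^{-mH^-/4}$. These bounds are summable. Repetitions to the right are treated by reversing time.

Therefore the event $\Gamma_M$ that $0$ is $m$-isolated for all $m\ge M$ has probability tending to one. Apply the ergodic theorem to $\Gamma_M$ and let $M\to\infty$. ∎

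### C. From Context Trees to Erasure Codes

For $n\ge3$, fix the scales

$$d=\lceil\sqrt{\log n}\,\rceil,\qquad D=\lceil\log^2n\rceil,\qquad p=D^{-3}.\tag{13}$$

The number $\kappa_n$ of nodes of depth at most $d$ satisfies $\kappa_n\le(k+1)^{2d+2}=n^{o(1)}$.

A *top* is the leaf set of a tree in which no node of depth $d$ is split. Every tree has a top, obtained by stopping each branch when it first reaches depth $d$. If $\tau$ is a top, the sets $I_s$, $s\in\tau$, partition $[n]$.

The *window* of $i$ is $C_i=(x_{i-D}^{i-1},x_{i+1}^{i+D})$, and $C_J$ lists the windows of $J$ in increasing order of position. We call $J$, or $C_J$, *separated* if the left halves of these windows are pairwise distinct and so are the right halves. A *window code* assigns a subprobability $Q(\cdot\mid C)$ on $\mathcal A^m$ to every list $C$ of $m\ge0$ windows.

*Lemma 4:* Assume $H^->0$ and fix $\lambda\ge0$. For each $n$ and each node $s$ of depth $d$, let $Q_s$ be a nonrandom window code. Suppose that a top $\tau$ and numbers $(z_s)_{s\in\tau}$, which may depend on $n$ and on the data, satisfy:

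(i) if $|s|<d$, then $\hat H(I_s)\le z_s$;

(ii) if $|s|=d$, then every separated $J\subseteq I_s$ has

$$-\log Q_s(x_J\mid C_J)\le z_s+\lambda|I_s\setminus J|.$$

Then $\liminf_n\frac1n\sum_{s\in\tau}z_s\ge H^-$ almost surely.

*Proof:* We construct a nonrandom erasure code with cost at most $p\sum_sz_s+o(np)$.

1) *Step 1: Side information.* A *description* $\omega$ consists of a top and, for each of its nodes of depth less than $d$, the empirical distribution of some nonempty word of length at most $n$. The set $\Omega_n$ of descriptions is nonrandom, and

$$\log|\Omega_n|\le\kappa_n\log\big(4(n+1)^k\big)=o(np).\tag{14}$$

Given $\omega$, apply LR splits repeatedly to each leaf of depth less than $d$ until depth $d$ is reached. Give each resulting node the window code that treats the symbols as independent, with the distribution specified for that leaf. Keep $Q_s$ at the original leaves of depth $d$.

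This produces a set $\tau'$ of nodes of depth $d$ whose sets $I_s$ partition $[n]$, together with window codes $Q_s^\omega$.

Let $\omega^*$ consist of $\tau$ and the distributions $\hat p_{I_s}$, with arbitrary choices when $I_s$ is empty. By (i) and (ii), any separated sets $J_s\subseteq I_s$, $s\in\tau'$, satisfy

$$\sum_{s\in\tau'}-\log Q_s^{\omega^*}(x_{J_s}\mid C_{J_s})\le\sum_{s\in\tau}z_s+\lambda\Big(n-\sum_{s\in\tau'}|J_s|\Big).\tag{15}$$

2) *Step 2: The code for a given description.* Divide $[n]$ into consecutive blocks of length $D^2$ and a shorter remainder. Call $i$ *interior* if $[i-D,i+D]$ lies in a full block. Call an interior position $i$ *fresh* if:

- no earlier interior position $j$ of its block has $x_{j-d}^{j-1}=x_{i-d}^{i-1}$;
- no later interior position $j$ of its block has $x_{j+1}^{j+d}=x_{i+1}^{i+d}$.

Freshness of $i$ and the window $C_i$ are determined by the symbols of the block other than $x_i$.

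For $s\in\tau'$, let $G_s$ be the set of fresh positions in $I_s$. All members of $I_s$ share their left word of length $d$, or all share their right word of length $d$. Consequently,

$$G_s\text{ contains at most one position of each block.}\tag{16}$$

Given an erasure pattern $E\subseteq[n]$, let $V_s$ consist of those $i\in G_s$ for which no other position of the block is erased. Remove from $V_s$ every position that shares its left half-window or its right half-window with another member of $V_s$. Call the remaining set $J_s$. It is separated. Put $J=\bigcup_sJ_s$.

The sets $V_s$ and $J_s$, and their windows, can be computed from $\omega$, $E$ and the unerased symbols. Let $\tilde Q_s$ be the erasure code on $J_s$ that Lemma 2 associates with $Q_s^\omega(\cdot\mid C_{J_s})$. Then

$$Q^\omega(x_E\mid E,x_{[n]\setminus E})=k^{-|E\setminus J|}\prod_{s\in\tau'}\tilde Q_s(x_{E\cap J_s}\mid E\cap J_s,x_{J_s\setminus E})\tag{17}$$

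is an erasure code on $[n]$.

3) *Step 3: The cost.* Fix the data and $\omega$. By (16), the set $J_s\subseteq G_s$ depends on $\mathcal E$ only through $\mathcal E\setminus G_s$. Conditionally on $J_s$, its members are therefore erased independently with probability $p$.

We may thus apply Lemma 2 to each factor of (17). No independence between different nodes is needed. The same observation gives $\mathsf E_p|\mathcal E\setminus J|=p(n-\mathsf E_p|J|)$. For $\omega=\omega^*$, inequality (15) now yields

$$\Lambda_p(Q^{\omega^*},x_1^n)\le p\sum_{s\in\tau}z_s+p(\lambda+\log k)\big(n-\mathsf E_p|J|\big).\tag{18}$$

4) *Step 4: Few positions are lost.* By Lemma 3, almost surely all but $o(n)$ positions are interior, $d$-isolated and $D$-isolated. For large $n$ we have $e^{dH^-/2}\ge D^2$ and $e^{DH^-/2}\ge n$. Each such position is then fresh, and it belongs to $J$ whenever no other position of its block is erased. That event has probability at least $1-pD^2=1-1/D$. Hence $n-\mathsf E_p|J|=o(n)$, uniformly in $\omega$.

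Let $Q_n$ be the uniform mixture of the codes $Q^\omega$ over $\Omega_n$. It is nonrandom. By (14) and (18), almost surely

$$\Lambda_p(Q_n,X_1^n)\le p\sum_{s\in\tau}z_s+o(np).$$

Lemma 1 completes the proof. ∎

## VI. PROOFS OF THE CONSISTENCY RESULTS

We begin with three observations. First, deleting positions from a cell can only increase its value of $P_e$, by (4). Thus, for $J\subseteq I$,

$$P_e(\Pi_T(J))\ge P_e(\Pi_T(I)),\qquad N_T(I)-|I\setminus J|\le N_T(J)\le N_T(I).\tag{19}$$

Second, if $J$ is separated, no node of depth at least $D$ is matched by two of its members. Two distinct members then share a cell exactly when they match a common leaf of depth less than $D$. Therefore

$$\text{for separated }J,\quad\Pi_T(J)\text{ is determined by }T\text{ and }C_J.\tag{20}$$

Third, for fixed $\ell$, the ergodic theorem gives

$$\frac1n\hat H(\Pi^{(\ell)})\to H_\ell^-\quad\text{a.s.}\tag{21}$$

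### A. One-Pass Estimators

We prove the lower bound with an additional exponential weight, which will be needed for the second pass.

*Lemma 5:* Suppose that constants $\lambda,\psi,b\ge0$ satisfy

$$\mathsf E_se^{\lambda N_T(J)}\le e^{\psi|J|+b}\tag{22}$$

for every $n$, every node $s$ and every finite family $J$ of contexts matching $s$. Then

$$\limsup_{n\to\infty}\frac1n\log\mathsf E\big[e^{\lambda N_T}P_e(\Pi_T)\big]\le\psi-H^-\quad\text{a.s.}$$

*Proof:* If $H^-=0$, this follows from (22) and $P_e\le1$. Assume $H^->0$. Put

$$Z_s(J)=\mathsf E_s\big[e^{\lambda N_T(J)}P_e(\Pi_T(J))\big],$$

and let $Z$ be the expectation in the statement. Given the top of the random tree, the subtrees at its nodes of depth $d$ are independent. Bounding the average over tops by the maximum, we find a top $\tau$ with

$$Z\le\prod_{s\in\tau,\,|s|<d}e^\lambda P_e(I_s)\prod_{s\in\tau,\,|s|=d}Z_s(I_s).\tag{23}$$

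For $|s|=d$ and separated lists of windows matching $s$, define

$$Q_s(x_J\mid C_J)=e^{-\psi|J|-b}Z_s(J).$$

On other lists, set $Q_s=0$. This is well defined by (20). For a fixed partition, $P_e$ sums to one over the symbols $x_J$. Hence (22) shows that $Q_s$ is a window code.

Choose

$$z_s=\begin{cases}-\log P_e(I_s),&|s|<d,\\-\log Z_s(I_s)+\psi|I_s|+b,&|s|=d.\end{cases}$$

Condition (i) of Lemma 4 holds because $\hat H\le-\log P_e$. By (19), $Z_s(J)\ge e^{-\lambda|I_s\setminus J|}Z_s(I_s)$, which gives (ii). Finally, (23) implies

$$\sum_{s\in\tau}z_s\le-\log Z+\psi n+(\lambda+b)\kappa_n.$$

Apply Lemma 4. ∎

*Proof of Theorem 1:* Every rule satisfies (22) with $\lambda=\psi=b=0$. Lemma 5 then gives (9).

The upper bound is the standard one. Under (A) and (B), the prior probability of the complete symmetric tree of fixed depth $\ell$ is bounded away from zero for large $n$. By (5),

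$$L_{1,n}\le\hat H(\Pi^{(\ell)})+O(\log n).\tag{24}$$

Use (21) and let $\ell\to\infty$. ∎

### B. Plug-In Estimators

For a finite nonempty family $J$ of contexts, let $\mathcal P(J)$ be the set of partitions $\Pi_T(J)$, where $T$ ranges over trees rooted at nodes matched by all of $J$. We count these partitions by skipping the splits that separate nothing, as is done algorithmically in [5] and [15].

*Lemma 6:* $\sum_{\Pi\in\mathcal P(J)}16^{-|\Pi|}\le1/8$.

*Proof:* Use induction on $|J|$. The trivial partition contributes $1/16$, which settles the case $|J|=1$.

Otherwise, consider the first split that separates $J$. It divides $J$ according to the nearest left coordinate at which the contexts disagree, the nearest such right coordinate, or both. There are thus at most three possible divisions. Each has at least two parts, and each part $J'$ is subsequently divided by a member of $\mathcal P(J')$. The sum is at most $1/16+3(1/8)^2<1/8$. ∎

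*Proof of Theorem 3:* We may assume $H^->0$. For nonempty separated lists matching $s$, put

$$Q_s(x_J\mid C_J)=\sum_{\Pi\in\mathcal P(J)}16^{-|\Pi|}P_e(\Pi).$$

Set $Q_s=1$ on the empty list and $Q_s=0$ on all other lists. By (20) and Lemma 6, this is a window code.

Let $T$ attain the minimum in (11); it exists because $[n]$ has finitely many partitions. For $s$ in the top $\tau$ of $T$, let

$$z_s=-\log P_e(\Pi_T(I_s))+N_T(I_s)\log16.$$

Condition (i) of Lemma 4 holds because nodes of $\tau$ of depth less than $d$ are leaves of $T$. Condition (ii) holds with $\lambda=0$, by keeping the term $\Pi=\Pi_T(J)$ and using (19). By (5),

$$\sum_{s\in\tau}z_s=-\log P_e(\Pi_T)+N_T\log16\le\hat H(\Pi_T)+n\,\xi(N_T/n).$$

Lemma 4 gives (11). ∎

*Proof of Corollary 2:* Refining a partition cannot increase $\hat H$. In both cases, comparison with a fixed $\Pi^{(\ell)}$ and (21) therefore give the upper bound.

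The lower bound in (a) follows from Theorem 3. In (b), comparison with the one-leaf tree shows that a minimizer has $\alpha_nN_T\le n\log k+\alpha_n$. Hence $N_T=o(n)$, and Theorem 3 applies again. ∎

### C. Two-Pass Estimators

*Lemma 7:* For every rule and every sequence,

$$\max\{L_{2,n},\ \mathsf E_\pi\hat H(\Pi_T)\}\le\mathsf E_\pi[-\log P_e(\Pi_T)]\le L_{1,n}.$$

*Proof:* Since $\mathsf E_\pi[1/P_e(\Pi_T)]=1/P_w$, Jensen's inequality gives the right-hand bound. The bound for $\hat H$ follows from (5).

For a cell $S$, let $\nu_S$ be the posterior law of $\theta$ in (4). Its mean is $\tilde p_S$. Two applications of Jensen's inequality give

$$-\sum_{i\in S}\log\tilde p_S(x_i)\le\int\log\frac1{\prod_{i\in S}\theta(x_i)}\,d\nu_S\le\log\int\frac{d\nu_S}{\prod_{i\in S}\theta(x_i)}=-\log P_e(S).$$

Sum over the cells, average over $\pi$, and apply Jensen's inequality to (8). ∎

The second pass scores the symbols on which it was trained, so it could overfit if the posterior favored many small cells. The next lemma lets us exclude this.

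*Lemma 8:* Under (A), for every $\varepsilon>0$ there are $\lambda>0$ and $b\ge0$ such that (22) holds with $\psi=\varepsilon\lambda$.

*Proof:* A split has at most $B=(k+1)^2$ children. Choose $\gamma\in(0,1)$ with $B^{1-\gamma}\le1+\eta/4$. Then choose an integer $M\ge1$ such that $4m^\gamma\le\eta\varepsilon m/2$ for all $m>M$. Define

$$\rho(m)=2\min\{m,M\}^\gamma,\qquad\phi(m)=\varepsilon m+\rho(m).$$

For a decomposition $m=m_1+\dots+m_B\ge1$ into nonnegative integers, put

$$\Delta=\sum_j\phi(m_j)-\phi(m)=\sum_j\rho(m_j)-\rho(m).$$

We claim that

$$0\le\Delta\le2BM^\gamma,\qquad\Delta\le\frac\eta2\big(\phi(m)-1\big).\tag{25}$$

The first two inequalities hold because $\rho$ is subadditive and bounded by $2M^\gamma$. For the last, concavity gives $\sum_j\rho(m_j)\le2B^{1-\gamma}m^\gamma$.

- If $m\le M$, then $\Delta\le\eta\rho(m)/4$ and $\phi(m)-1\ge\rho(m)/2$.
- If $m>M$, then $\Delta\le4m^\gamma\le\eta\varepsilon m/2$ and $\phi(m)-1\ge\varepsilon m$.

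This proves (25).

The function $F(t)=\eta e^{-2t/\eta}+(1-\eta)e^t$ has $F(0)=1$ and $F'(0)<0$. Choose $\lambda>0$ such that $F\le1$ on $[0,2\lambda BM^\gamma]$.

We show by induction on $r$ that, for trees forcibly stopped after $r$ generations,

$$\mathsf E_se^{\lambda N_T(J)}\le e^{\lambda\phi(|J|)}\quad\text{for all }s,J.\tag{26}$$

This is clear if $J$ is empty, and it holds for $r=0$ because $\phi(m)\ge1$ for $m\ge1$. For the inductive step, let $m=|J|\ge1$, and let $\Delta$ be the largest value produced by the three splits of $s$. By independence of the subtrees, condition (A), and (25),

$$e^{-\lambda\phi(m)}\mathsf E_se^{\lambda N_T(J)}\le w_s(\mathrm{stop})e^{\lambda(1-\phi(m))}+\big(1-w_s(\mathrm{stop})\big)e^{\lambda\Delta}\le F(\lambda\Delta)\le1.$$

Monotone convergence extends (26) to the untruncated tree. Take $b=2\lambda M^\gamma$. ∎

*Proof of Theorem 2:* All limits below hold almost surely.

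1) *Step 1: The posterior uses few cells.* Fix $\varepsilon>0$ and take $\lambda$ from Lemma 8. By Jensen's inequality,

$$\lambda\,\mathsf E_\pi N_T\le\log\mathsf E_\pi e^{\lambda N_T}=\log\mathsf E\big[e^{\lambda N_T}P_e(\Pi_T)\big]+L_{1,n}.$$

Lemma 5 and Theorem 1 bound the right side by $\varepsilon\lambda n+o(n)$. Letting $\varepsilon$ decrease to zero along a sequence gives

$$\mathsf E_\pi N_T=o(n).\tag{27}$$

2) *Step 2: Comparison with a fixed order.* Fix $\ell$, and let $\Pi'_T$ be the common refinement of $\Pi_T$ and $\Pi^{(\ell)}$. It has at most $(k+1)^{2\ell}N_T$ cells.

This partition is induced by a tree. To construct one, truncate $T$ to a finite tree with the same partition, and extend each leaf by L and R splits until both words have length at least $\ell$. Theorem 3, the concavity of $\xi$, and (27) therefore give

$$\mathsf E_\pi\hat H(\Pi'_T)\ge nH^--o(n).\tag{28}$$

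On the other hand, Lemma 7 and Theorem 1 give

$$\mathsf E_\pi\hat H(\Pi_T)\le nH^-+o(n).\tag{29}$$

For two partitions of $[n]$, define

$$\delta(\Pi,\Pi')=\frac1n\sum_{i=1}^n\|\hat p_{\Pi[i]}-\hat p_{\Pi'[i]}\|_1.$$

If $\Pi'$ refines $\Pi$, Pinsker's inequality and convexity yield

$$\hat H(\Pi)-\hat H(\Pi')=\sum_{i=1}^n\mathrm{KL}\big(\hat p_{\Pi'[i]}\,\|\,\hat p_{\Pi[i]}\big)\ge\frac n2\,\delta(\Pi,\Pi')^2.$$

Apply this to $(\Pi_T,\Pi'_T)$ and to $(\Pi^{(\ell)},\Pi'_T)$. By (21), (28), (29) and the triangle inequality,

$$\limsup_n\mathsf E_\pi\delta(\Pi_T,\Pi^{(\ell)})\le\sqrt{2(H_\ell^--H^-)}.\tag{30}$$

3) *Step 3: The conditional distributions.* For a nonempty cell, $\|\tilde p_S-\hat p_S\|_1\le k/|S|$. Hence

$$\frac1n\sum_{i=1}^n\|q_{n,i}-\hat p_{\Pi^{(\ell)}[i]}\|_1\le\frac kn\mathsf E_\pi N_T+\mathsf E_\pi\delta(\Pi_T,\Pi^{(\ell)}).$$

Let $\mu_0^{(\ell)}$ be the conditional law of $X_0$ given $(X_{-\ell}^{-1},X_1^\ell)$. The ergodic theorem gives

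$$\frac1n\sum_{i=1}^n\|\hat p_{\Pi^{(\ell)}[i]}-\mu_i\|_1\to\mathbb E\|\mu_0^{(\ell)}-\mu_0\|_1.$$

This limit tends to zero as $\ell\to\infty$, by martingale convergence. Together with (27) and (30), this proves the second assertion of (10).

4) *Step 4: The estimate.* For $0<\zeta<1$, the function $t\mapsto-\log\max\{t,\zeta\}$ is Lipschitz and is at most $-\log t$. Step 3 and the ergodic theorem imply

$$\liminf_n\frac1nL_{2,n}\ge\mathbb E\big[-\log\max\{\mu_0(X_0),\zeta\}\big].$$

The right side increases to $H^-$ as $\zeta\downarrow0$. The matching upper bound follows from $L_{2,n}\le L_{1,n}$ and Theorem 1. ∎

### D. Remaining Proofs

*Proof of Corollary 1:* The listed rules satisfy (A) and (B), so Theorems 1 and 2 apply. For the maximizing estimator, $P_m\le P_w$ gives the lower bound. The proof of (24) uses a single tree, so it also gives the upper bound.

Stopping at the root shows that all three estimators lie between zero and

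$$\log k+\frac{c\log(1+n)+\log(1/\eta)}n.$$

Bounded convergence gives convergence in $L^r$. ∎

*Proof of Theorem 4:* The partition $\Pi^{(\ell)}$ refines the partition of every tree of depth at most $\ell$. Thus $q_{n,i}$ is constant on its cells. Since the empirical distribution minimizes logarithmic loss on each cell, $\hat H(\Pi^{(\ell)})\le L_{2,n}$.

The complete symmetric tree of depth $\ell$ has a fixed positive prior probability. By Lemma 7 and (5),

$$\hat H(\Pi^{(\ell)})\le L_{2,n}\le L_{1,n}\le\hat H(\Pi^{(\ell)})+O(\log n),$$

uniformly in the data. Apply (21) and bounded convergence. ∎

*Proof of Proposition 1:* We use the parity device familiar from hat-guessing puzzles. Choose $r$ uniformly from $[m]$ and, independently, a uniformly random function $f:\{0,1\}^m\to\{0,1\}$. Call $j$ a *marker* if $x_{j-r+1}^j$ consists of ones.

If none of $i-m,\dots,i-1$ is a marker, let $K$ be uniform at position $i$. Otherwise, let $j$ be the last such marker, and put all mass on the value of $x_i$ for which

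$$x_{j+1}\oplus\dots\oplus x_{j+m}=f(x_{j-m+1}^j).\tag{31}$$

This defines a two-sided conditional distribution of order $2m$. Let $W_n$ be its law.

Any two of the words $X_{j-m+1}^j$, $1-m\le j<n$, agree with probability $2^{-m}\le n^{-4}$, even if they overlap. By the Borel–Cantelli lemma, they are almost surely all distinct for large $n$.

Fix $r$. Let $M_n$ count the markers in this range, and let $M'_n$ count the positions of $[n]$ at which $K$ is uniform. When the words are distinct, the random function satisfies (31) at all these markers with probability $2^{-M_n}$. For large $n$, the mixture is therefore at least $m^{-1}2^{-M_n-M'_n}$.

The ergodic theorem gives $M_n/n\to2^{-r}$. For each fixed $t$, it also gives $\limsup_nM'_n/n\le(1-2^{-r})^t$, because eventually $m\ge rt$. Thus the limit superior in the proposition is at most $2^{-r}\log2$. The quantity is nonnegative, and $r$ is arbitrary. ∎
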